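\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Exact Minimax Optimality of Central Finite Differences Among All Black-Box Gradient Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lam, Li and Zhang showed that central finite difference (CFD) is nearly minimax for estimating a gradient from noisy function values, up to a constant in one dimension and a polynomial factor in higher dimensions. We show that it is exactly minimax in their model, at finite sample sizes and among all designs and all nonlinear estimators. This holds in one dimension, and in every dimension when the Taylor remainder is measured in the $\ell_q$-norm with $q\le 3/2$. In these cases CFD is the only minimax procedure with a deterministic design. The threshold $3/2$ is sharp.
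\end{abstract}

\section{Introduction}

When a simulation model can only be run as a black box, its gradient has to be inferred from noisy outputs at chosen inputs. The usual tool is central finite difference (CFD). With a budget of $n$ runs and a tuned perturbation size, its mean squared error (MSE) has order $n^{-2/3}$; see \cite{zazanis} and \cite[Chapter 7]{asmussen}.

Lam, Li and Zhang \cite{llz} asked whether another use of the same budget could do better. They considered functions on $\mathbb R^p$ whose second-order Taylor remainder is at most $\frac a6\|x-x_0\|_q^3$, observed with noise of variance at most $b$. The worst-case MSE of CFD is then
\begin{equation}\label{Rstar}
R^*=\left(\frac{3a^2b^2}{16}\right)^{1/3}p^{5/3}n^{-2/3}\approx 0.572\,p^{5/3}\left(\frac{ab}{n}\right)^{2/3}.
\end{equation}
They proved that no linear estimator improves on $R^*$ when $p=1$. For $p\ge2$ and $q=1,2$ they obtained the same conclusion under a sign restriction on the weights, and lost a factor $p^{1/3}$ without it. Their lower bounds for arbitrary estimators are about $0.067\,p\,(ab/n)^{2/3}$ for $q=1$ and $0.067\,(ab/n)^{2/3}$ for $q=2,\infty$. The gap is thus a factor $8.6$ in one dimension, and it grows polynomially with $p$.

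There is a reason to expect that part of this gap is real. Once the design is fixed, the problem is an approximately linear model in the sense of Sacks and Ylvisaker \cite{sy}, and Sacks and Strawderman \cite{ss} showed that linear minimax estimators in such models can be improved by nonlinear ones. The general theory bounds the improvement but does not exclude it. For a linear functional over a convex class in Gaussian noise, Donoho \cite{donoho} proved that the minimax affine MSE is at most $1.25$ times the minimax MSE. Applied to each design and combined with \cite{llz}, this gives the lower bound $0.8R^*$ when $p=1$.

Our main result is that there is no gap once the design is also optimized. If $p=1$, or if $p$ is arbitrary and $q\le3/2$, every design and every estimator has worst-case MSE at least $R^*$, for every $n$. CFD attains this value whenever $n$ is a multiple of $2p$, and no other deterministic design or estimator does. Randomizing the design does not lower the risk. Conversely, if $p\ge2$ and $q>3/2$, a linear estimator that also samples along diagonals beats CFD for all large $n$. This determines exactly the pairs $(p,q)$ for which CFD is minimax at all budgets. For $q>3/2$ we do not find the exact risk, but a standard argument locates it within a factor $3/2$. As in \cite{llz}, the design is always chosen before any output is seen.

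In terms of method, we construct one explicit prior that is least favorable against all designs at once. It couples a logistic variable, which CFD observes, with a random sign, which determines the bias of CFD. We bound its Bayes risk by the covariance inequality of Weinstein and Weiss \cite{ww}, using a score for the continuous variable and a residual for the sign. Combining continuous and discrete terms in this inequality is a known device \cite{bell}, as is adding up coordinatewise bounds in the manner of Assouad. What we add is the prior and the choice of terms that make the bound exact, and a way to divide the Taylor remainder among the coordinates. The latter produces the exponent $3/2$.

Among more recent works, the closest is that of Li, Lam and Peng \cite{llp}. For a different function class, they show that equally weighted CFD is asymptotically minimax among weighted and randomized CFD schemes, and they tune the perturbation size with a pilot sample. Their minimax theorem does not concern arbitrary estimators. Alabdulkareem and Honorio \cite{ah} give information-theoretic lower bounds on the rate of gradient estimation. Zhang et al.\ \cite{zhang} find the dimension dependence of the related optimization problem up to constants. We know of no earlier exact value for the unrestricted minimax risk in the model of \cite{llz}.

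Section \ref{sec:exact} proves the exact optimality of CFD. Section \ref{sec:beyond} treats $q>3/2$, and Section \ref{sec:conclusion} lists what remains open. The appendix contains two auxiliary lemmas and the deferred proofs.

\section{Exact Minimax Risk and Optimal Estimators}\label{sec:exact}

We use the setting of \cite{llz}, with the point of interest moved to the origin. For $f:\mathbb R^p\to\mathbb R$ write
$$\Delta_f(z)=f(z)-f(0)-\nabla f(0)^Tz-\tfrac12z^T\nabla^2f(0)z,$$
and for $a>0$ and $q\in[1,\infty]$ let
$$\mathcal A_q=\left\{f:\nabla^2f(0)\text{ exists and }|\Delta_f(z)|\le\frac a6\|z\|_q^3\text{ for all }z\right\}.$$
At design points $x_1,\ldots,x_n\in\mathbb R^p$ we observe independent outputs $Y_j$ with mean $f(x_j)$. Let $\mathcal B$ be the class of noise laws whose variance is at most $b>0$ at every point. The minimax $L_2$-risk is
\begin{equation}\label{risk}
R_p(n,\mathcal A_q,\mathcal B)=\inf_{x_1,\ldots,x_n,\ \widehat\theta}\ \ \sup_{\mathcal A_q,\,\mathcal B}\ E\|\widehat\theta-\nabla f(0)\|_2^2,
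\end{equation}
where $\widehat\theta$ is any measurable function of the outputs. Our lower bounds use only $N(0,b)$ noise.

Throughout, we set
\begin{equation}\label{units}
\delta=\left(\frac{18bp}{a^2n}\right)^{1/6},\quad\eta=\frac{a\delta^2}{6},\qquad\text{so that}\qquad\frac{2\eta^2\delta^2}{b}=\frac pn,\quad R^*=3p\eta^2.
\end{equation}
All our upper bounds use the estimator
\begin{equation}\label{LS}
L=\frac{p}{n\delta^2}\sum_{j=1}^nx_jY_j.
\end{equation}
Suppose the design consists of pairs $\pm x$ and satisfies $\sum_jx_jx_j^T=(n\delta^2/p)I$. Then the constant and quadratic terms of $f$ cancel, and
\begin{equation}\label{biasvar}
EL-\nabla f(0)=\frac{p}{n\delta^2}\sum_{j=1}^nx_j\Delta_f(x_j),\qquad E\|L-EL\|_2^2\le\frac{bp^2}{n\delta^2}=2p\eta^2.
\end{equation}
CFD is the case where $2p$ divides $n$ and each of the points $\pm\delta e_i$ is used $n/(2p)$ times. Each coordinate of its bias is at most $\eta$ in absolute value. Its MSE is therefore at most $R^*$ for every $q$, as shown in \cite{llz}.

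\subsection{Single-Dimensional Case}\label{sec:single}

When $p=1$ the class does not depend on $q$, and we call it $\mathcal A$.

\begin{theorem}\label{thm:single}
For every $n\ge1$,
$$R_1(n,\mathcal A,\mathcal B)\ge\left(\frac{3a^2b^2}{16}\right)^{1/3}n^{-2/3}.$$
If $n$ is even, equality holds and CFD is minimax among all designs and estimators.
\end{theorem}

After rescaling, an output at $x$ is a measurement of the derivative whose bias is at most $t=x^2/\delta^2$ and whose precision is proportional to $t$. We first define a prior for this scalar experiment.

Let $(s,\xi)\in\mathbb R\times\{-1,1\}$ have density
\begin{equation}\label{prior}
\frac1{16}\sech^3(s/4)\,e^{\xi s/4},
\end{equation}
and put
$$\theta=s+\xi,\qquad m=\tanh(s/4),\qquad\rho=1-m^2.$$
Then $s$ has the logistic density $\pi(s)=\rho/8$, we have $E[\xi\mid s]=m$, and $m$ is uniform on $(-1,1)$. In particular,
\begin{equation}\label{moments}
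Em^2=\tfrac13,\qquad E\rho=\tfrac23,\qquad E\rho^2=\tfrac8{15}.
\end{equation}
The measurement at level $t\ge0$ will have mean $g_t(s,\xi)=\gamma_t(s)-d_t\xi$, where
\begin{equation}\label{gdef}
\begin{array}{lll}
d_t=\min\{t-1,\ 1-t/6\},\quad&\gamma_t(s)=s-(t-1-d_t)m\quad&\text{if }t<6,\\[3pt]
d_t=0,&\gamma_t(s)=\sign(s)\,(|s|-t+1)_+\quad&\text{if }t\ge6.
\end{array}
\end{equation}
Each $\gamma_t$ is Lipschitz. In both cases $1+d_t\ge0$ and $|s-\gamma_t(s)|\le t-1-d_t$. Hence
\begin{equation}\label{tube}
|g_t-\theta|\le t\ \text{ for all }t\ge0,\qquad g_t=\theta-t\xi\ \text{ for }t\le12/7.
\end{equation}

The prior is chosen so that $E[\xi\mid s]=-2\pi'(s)/\pi(s)$. CFD uses the level $t=1$ and observes $s$ with noise of variance $2$. By the usual formula for a normal posterior mean (see, e.g., \cite{brown}), the shrinkage in estimating $s$ then cancels the posterior mean of $\xi$, so CFD is Bayes at its own design. The functions \eqref{gdef} are chosen so that no combination of other levels is more useful at the same cost. This is the content of the next lemma.

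\begin{lemma}\label{lem:key}
Let $t_j,w_j>0$ be finitely many constants, and suppose we observe
$$y_j=g_{t_j}(s,\xi)+Z_j/\sqrt{w_j},$$
where the $Z_j$ are i.i.d.\ $N(0,1)$ and independent of $(s,\xi)$. Put $c=2\sum_jw_j/t_j$. Then every estimator $T$ based on $y=(y_j)$, possibly randomized, satisfies
$$E(T-\theta)^2\ge5-2c.$$
Equality holds if and only if $c=1$, every $t_j$ equals $1$, and $T=2\sum_jw_jy_j$ almost surely.
\end{lemma}

\begin{proof}
The posterior mean is the almost surely unique minimizer of the MSE, so it suffices to treat $T=E[\theta\mid y]$. Write $\gamma_j=\gamma_{t_j}$ and $d_j=d_{t_j}$, and put
$$V=\sum_jw_jd_j^2,\qquad H=e^{V/2}\sqrt{1+V}.$$

\noindent\emph{Step 1: Uncertainty about the sign.} Since $\xi^2=1$, the joint density of $(s,\xi,y)$ has the form $F=Q(s,y)e^{\xi\Lambda(s,y)}$, with
$$\Lambda=\frac s4-\sum_jw_jd_j\big(y_j-\gamma_j(s)\big).$$
Therefore the residual $W=\xi-\tanh\Lambda$ satisfies
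\begin{equation}\label{residual}
E[W\mid s,y]=0,\qquad E[\xi W\mid s,y]=E[W^2\mid s,y]=\sech^2\Lambda.
\end{equation}
Let $\Phi(s)=E[\sech^2\Lambda\mid s]$. Given $(s,\xi)$, the variable $\ell=\Lambda-s/4$ is $N(\xi V,V)$, which has density $e^{\xi\ell-V/2}$ with respect to $N(0,V)$. Given $s$ alone, this density becomes $e^{-V/2}\cosh(s/4+\ell)/\cosh(s/4)$. Thus, with $Z\sim N(0,1)$,
$$\Phi(s)=e^{-V/2}\sech(s/4)\,E_Z\sech(s/4+\sqrt VZ).$$
The arithmetic-harmonic mean inequality gives
$$\tfrac12\big[\sech(u+v)+\sech(u-v)\big]\ge\sech u\,\sech v\ge e^{-v^2/2}\sech u.$$
Since $Z$ is symmetric and $Ee^{-VZ^2/2}=(1+V)^{-1/2}$, we obtain
\begin{equation}\label{Phi}
\Phi(s)\ge\rho/H.
\end{equation}

\noindent\emph{Step 2: An information inequality.} The score with respect to $s$ is
$$U=\partial_s\log F=\frac{\xi-3m}{4}+\sum_j\sqrt{w_j}\,\gamma_j'(s)Z_j,$$
and \eqref{moments} gives $EU^2=\frac18+\sum_jw_jE(\gamma_j')^2$. For fixed $(\xi,y)$, the density $F$ is locally Lipschitz in $s$, and both $F$ and $\partial_sF$ are $O(e^{-|s|/2})$. Integration by parts gives $E[U\mid\xi,y]=0$ and $E[sU]=-1$. Define
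$$S=-2U+\beta(s)W,\qquad\beta(s)=\frac{3\rho}{2\Phi(s)},$$
and note that $0<\beta\le\frac32H$ by \eqref{Phi}. Using \eqref{residual},
\begin{equation}\label{cov}
E[(\theta-T)S]=2+E[\beta\Phi]=2+\tfrac32E\rho=3.
\end{equation}

To compute $ES^2$, write $U=\partial_s\log Q+\xi\,\partial_s\Lambda$. The first term is a function of $(s,y)$, and $\partial_s\Lambda=\frac14+\sum_jw_jd_j\gamma_j'(s)$ is a function of $s$ alone. So \eqref{residual} gives
\begin{align*}
E[U\beta W]&=E[\beta\Phi\,\partial_s\Lambda]=\frac14+\frac32\sum_jw_jd_jE[\rho\gamma_j'],\\
E[\beta^2W^2]&=E[\beta^2\Phi]=\frac32E[\beta\rho]\le\frac32H.
\end{align*}
Adding the three terms of $ES^2$,
$$ES^2\le1+\sum_jw_jE\big[4(\gamma_j')^2-6d_j\rho\gamma_j'\big]+\frac32(H-1).$$
The arithmetic-geometric mean inequality gives $H\le(e^V+1+V)/2$. Hence
$$\tfrac32(H-1)\le\tfrac{26}{15}V+G(V),\qquad\text{where }G(V)=\tfrac34(e^V-1-V)-\tfrac7{30}V.$$
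Define
\begin{equation}\label{energy}
\mathcal E(t)=E\big[4(\gamma_t')^2-6d_t\rho\gamma_t'\big]+\tfrac{26}{15}d_t^2.
\end{equation}
The Cauchy-Schwarz inequality applied to \eqref{cov} now yields
\begin{equation}\label{info}
E(T-\theta)^2\ge\frac9J,\qquad J=1+\sum_jw_j\mathcal E(t_j)+G(V)>0.
\end{equation}

\noindent\emph{Step 3: Comparing information with cost.} Lemma \ref{lem:energy} in Appendix \ref{app:useful} shows by direct calculation that $\mathcal E(t)\le4/t$, strictly for $t\ge6$, and that $td_t^2\le8/9$. Therefore
$$J\le1+2c+G(V),\qquad V\le4c/9.$$
If $c\ge5/2$, then \eqref{info} gives the claim with strict inequality. Let $c<5/2$. Since $9-(5-2c)(1+2c)=4(c-1)^2$, it suffices to show that
\begin{equation}\label{goal}
(5-2c)\,G(V)\le4(c-1)^2.
\end{equation}
Comparing power series gives $e^V-1-V\le V^2/(2-2V/3)$ for $0\le V<3$. Together with $V\le4c/9$, this yields
$$G(V)\le V\left(\frac{9c}{2(27-4c)}-\frac7{30}\right)=V\,\frac{163c-189}{30(27-4c)}.$$
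If $c\le8/7$, the last fraction is negative. Then \eqref{goal} holds, and it is strict unless $c=1$ and $V=0$. If $8/7<c<5/2$, the fraction is at most $\frac{163}{510}(c-\frac87)\le\frac13(c-\frac87)$. Using $c(5-2c)\le25/8$, we get
$$(5-2c)\,G(V)\le\frac{25}{54}\Big(c-\frac87\Big)<\frac{16}7\Big(c-\frac87\Big)\le4(c-1)^2.$$
This proves the inequality.

Equality forces $c=1$, $V=0$ and $t_j<6$ for all $j$. Then every $d_j$ vanishes, so every $t_j$ equals $1$. In that case $\sum_jw_j=1/2$, and $2\sum_jw_jy_j$ equals $s$ plus independent $N(0,2)$ noise. Its MSE for $\theta=s+\xi$ is $3=5-2c$, so it is the posterior mean and attains equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Draw $(s,\xi)$ from \eqref{prior} and let $f(z)=\eta z\,g_{z^2/\delta^2}(s,\xi)$. By \eqref{tube}, $|f(z)-\eta\theta z|\le\frac a6|z|^3$ for all $z$, and $f(z)=\eta\theta z-\frac a6\xi z^3$ near the origin. So $f\in\mathcal A$ and $f'(0)=\eta\theta$.

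Fix a design and use $N(0,b)$ noise. Outputs at the origin are pure noise. For $x_j\ne0$, the variable $y_j=Y_j/(\eta x_j)$ has the form in Lemma \ref{lem:key}, with $t_j=x_j^2/\delta^2$ and $w_j=\eta^2x_j^2/b$. By \eqref{units}, $2w_j/t_j=1/n$, so $c\le1$. The average MSE of any estimator under this prior is thus at least $3\eta^2=R^*$, and so is its worst-case MSE. For even $n$, CFD gives the matching upper bound.
\end{proof}

\subsection{Multi-Dimensional Case}\label{sec:multi}

In dimension $p$, one output can carry information on several coordinates of the gradient. The next theorem, our main result, shows that this brings no advantage when $q\le3/2$. It covers in particular the class $\mathcal A_1$ studied in \cite{llz}.

\begin{theorem}\label{thm:multi}
Let $p\ge1$, $n\ge1$ and $1\le q\le3/2$. Then:
\begin{enumerate}
\item The minimax $L_2$-risk \eqref{risk} satisfies
$$R_p(n,\mathcal A_q,\mathcal B)\ge\left(\frac{3a^2b^2}{16}\right)^{1/3}p^{5/3}n^{-2/3}.$$
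If $2p$ divides $n$, equality holds and CFD is minimax among all designs and estimators.
\item Suppose a design and an estimator have worst-case MSE equal to this bound. Then $2p$ divides $n$, the design is that of CFD up to ordering, and the estimator equals CFD for Lebesgue-almost every output vector.
\end{enumerate}
\end{theorem}

We use an independent copy of the scalar prior in each coordinate. At a point $z$, giving coordinate $i$ the level $t_i$ uses an amount of the permitted remainder proportional to $\sum_i|z_i|t_i$. The total cost in Lemma \ref{lem:key} is proportional to $\sum_iz_i^2/t_i$. For a given cost, the first sum is smallest when $t_i\propto|z_i|^{1/2}$, and its value is then a multiple of $\|z\|_{3/2}^3$.

\begin{proof}[Proof of Assertion 1]
For $z\in\mathbb R^p$ put
$$t_i(z)=\delta^{-2}|z_i|^{1/2}\sum_{k=1}^p|z_k|^{3/2}.$$
For $z\neq0$ we have
\begin{equation}\label{split}
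\sum_i|z_i|\,t_i(z)=\delta^{-2}\|z\|_{3/2}^3,\qquad\sum_{i:z_i\ne0}\frac{z_i^2}{t_i(z)}=\delta^2.
\end{equation}
Let $\omega_i=(s_i,\xi_i)$, $i=1,\ldots,p$, be i.i.d.\ with density \eqref{prior}. Put $\theta_i=s_i+\xi_i$ and
\begin{equation}\label{fomega}
f_\omega(z)=\eta\sum_{i=1}^pz_i\,g_{t_i(z)}(\omega_i).
\end{equation}
By \eqref{tube} and \eqref{split},
\begin{equation}\label{member}
|f_\omega(z)-\eta\theta^Tz|\le\eta\sum_i|z_i|\,t_i(z)=\frac a6\|z\|_{3/2}^3\le\frac a6\|z\|_q^3.
\end{equation}
Near the origin,
$$f_\omega(z)=\eta\theta^Tz-\frac a6\Big(\sum_i\xi_iz_i|z_i|^{1/2}\Big)\Big(\sum_k|z_k|^{3/2}\Big).$$
This function is continuously differentiable, with gradient $\eta\theta+O(\|z\|_2^2)$. Hence $\nabla f_\omega(0)=\eta\theta$, the Hessian at the origin exists and is zero, and $f_\omega\in\mathcal A_q$.

Fix a design, write $x_{ji}$ for the $i$th coordinate of $x_j$, and use $N(0,b)$ noise. Fix $i$ and condition on $(\omega_k)_{k\ne i}$. Outputs with $x_{ji}=0$ do not involve $\omega_i$ and act only as randomization. The other outputs are equivalent to
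\begin{equation}\label{reduced}
y_j=\frac1{\eta x_{ji}}\Big(Y_j-\eta\sum_{k\ne i}x_{jk}\,g_{t_k(x_j)}(\omega_k)\Big).
\end{equation}
These follow the model of Lemma \ref{lem:key}, with levels $t_i(x_j)$ and precisions $\eta^2x_{ji}^2/b$. Therefore
$$E(\widehat\theta_i-\eta\theta_i)^2\ge\eta^2(5-2c_i),\qquad c_i=\frac{2\eta^2}{b}\sum_{j:x_{ji}\ne0}\frac{x_{ji}^2}{t_i(x_j)}.$$
Let $n_0\le n$ be the number of indices $j$ with $x_j\neq0$. By \eqref{split} and \eqref{units}, $\sum_ic_i=pn_0/n$. Summing over $i$ gives
\begin{equation}\label{bayes}
E\|\widehat\theta-\nabla f_\omega(0)\|_2^2\ge\eta^2\left(5p-\frac{2pn_0}{n}\right)\ge3p\eta^2=R^*,
\end{equation}
where the expectation includes $\omega$. The worst-case MSE is at least this average. If $2p$ divides $n$, CFD gives the matching upper bound.
\end{proof}

Assertion 2 follows from the equality case of Lemma \ref{lem:key} and is proved in Appendix \ref{app:proofs}. If $2p$ does not divide $n$, CFD can discard fewer than $2p$ runs, so the minimax risk is $(1+O(p/n))R^*$ for $n\ge2p$.

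\subsection{Randomized Design}\label{sec:random}

Schemes such as simultaneous perturbation \cite{spall} draw their design points at random. A lower bound for deterministic designs need not apply to them, because its hard functions may depend on the design. Our prior does not.

\begin{theorem}\label{thm:random}
Let $p=1$ or $1\le q\le3/2$. Suppose the design is drawn from any distribution before the outputs are observed. Let $\widehat\theta$ be any measurable function of the design, the outputs and independent random numbers. Then
$$\sup_{\mathcal A_q,\,\mathcal B}E\|\widehat\theta-\nabla f(0)\|_2^2\ge R^*.$$
\end{theorem}

\begin{proof}
Draw $f_\omega$ as in \eqref{fomega}, independently of the design and the random numbers. Conditionally on these two, \eqref{bayes} holds. Now take expectations.
\end{proof}

\section{Minimax Risk Beyond the Threshold}\label{sec:beyond}

We now let $p\ge2$ and $q>3/2$. Section \ref{sec:diag} shows that Theorem \ref{thm:multi} does not extend to any such $q$. Section \ref{sec:size} bounds the possible improvement over CFD.

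\subsection{Diagonal Design}\label{sec:diag}

\begin{theorem}\label{thm:converse}
Let $p\ge2$ and $3/2<q\le\infty$, and put $\kappa=2^{3/q-2}<1$. If $2p$ divides $n$ and $n>p/(1-\kappa)$, then some linear estimator has worst-case MSE strictly below $R^*$. Moreover,
$$\limsup_{n\to\infty}\frac{R_p(n,\mathcal A_q,\mathcal B)}{R^*}\le1-\frac29(1-\kappa)^2.$$
\end{theorem}

In a coordinate plane, the worst bias of the axis design points along a diagonal, while the worst bias of the diagonal design points along an axis. A mixture of the two designs benefits because these biases cannot be aligned.

\begin{proof}
Write $n=2pK$, take an integer $1\le k\le K$, and put $\epsilon=k/K$ and $u_\pm=(e_1\pm e_2)/\sqrt2$. In the CFD design, replace $k$ of the pairs $\pm\delta e_1$ by $\pm\delta u_+$, and $k$ of the pairs $\pm\delta e_2$ by $\pm\delta u_-$. The matrix $\sum_jx_jx_j^T$ is unchanged, so \eqref{biasvar} applies. Since $\|u_\pm\|_q^3=\sqrt2\kappa$, the bias of $L$ in the first two coordinates is
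$$\eta\left[(1-\epsilon)(\sigma_1e_1+\sigma_2e_2)+\sqrt2\kappa\epsilon(\sigma_3u_++\sigma_4u_-)\right]$$
for some $\sigma\in[-1,1]^4$. Its norm is convex in $\sigma$, so it is largest at a vertex. At a vertex, $\sigma_3u_++\sigma_4u_-$ is one of $\pm\sqrt2e_1,\pm\sqrt2e_2$. The squared norm is therefore at most
$$\eta^2\left[(1-\epsilon+2\kappa\epsilon)^2+(1-\epsilon)^2\right]\le\eta^2\left[2-4(1-\kappa)\epsilon+2\epsilon^2\right].$$
Make the same replacement in $\lfloor p/2\rfloor$ disjoint coordinate planes. The worst-case MSE is then at most
$$R^*-2\lfloor p/2\rfloor\,\epsilon\,\big(2(1-\kappa)-\epsilon\big)\,\eta^2.$$
Taking $k=1$ gives the first claim. For the second, discard fewer than $2p$ runs if necessary, let $k/K\to1-\kappa$, and use $2\lfloor p/2\rfloor\ge2p/3$.
\end{proof}

For $q=2$ the condition on the budget is $n\ge4p$. Thus the sign restriction in \cite[Theorem 2]{llz} is unnecessary for $q=1$, but cannot be dropped for $q=2$.

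\subsection{Size of the Improvement}\label{sec:size}

The next bound is included to complete the picture. It uses two standard tools, the van Trees inequality \cite{gl} and Hadamard perturbations (see, e.g., \cite{bhatnagar}), and we do not claim that its constant is sharp. The proof is in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:approx}
Let $1\le q\le\infty$ and $R_q^*=\min\{1,p^{2/q-1}\}R^*$. For all $n,p\ge1$,
$$R_p(n,\mathcal A_q,\mathcal B)\ge\tfrac23R_q^*.$$
The upper bound $R_p(n,\mathcal A_q,\mathcal B)\le R_q^*$ holds if $q\le2$ and $2p$ divides $n$. It also holds if $q\ge2$ and $2N$ divides $n$, where $N$ is the least power of two with $N\ge p$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We showed that CFD is exactly minimax among all estimators in one dimension, and in every dimension when $q\le3/2$. We also showed that this range of $q$ cannot be enlarged. Two questions remain open here. The first is the exact risk for $p\ge2$ and $q>3/2$, which we determined only within a factor $3/2$. The second is whether Theorem \ref{thm:single} still holds when design points may depend on earlier outputs. Our proof does not cover that case, since Lemma \ref{lem:key} requires levels and precisions that are independent of $(s,\xi)$.

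\appendix
\section*{Appendix}

\section{Auxiliary Results}\label{app:useful}

\begin{lemma}\label{lem:energy}
Let $d_t$ and $\mathcal E(t)$ be defined by \eqref{gdef} and \eqref{energy}. For every $t>0$ we have $td_t^2\le8/9$ and $\mathcal E(t)\le4/t$. The latter inequality is strict for $t\ge6$.
\end{lemma}

\begin{proof}
For $t\le1$ we have $td_t^2=t(1-t)^2\le4/27$. For $1\le t<6$ we have $td_t^2\le t(1-t/6)^2\le8/9$. For $t\ge6$ we have $d_t=0$.

Let $t<6$, and write $d=d_t$ and $r=t-1-d$. Then $\gamma_t'=1-r\rho/4$, and \eqref{moments} gives
\begin{align*}
\mathcal E(t)&=4-\tfrac43r+\tfrac2{15}r^2-4d+\tfrac45rd+\tfrac{26}{15}d^2\\
&=\tfrac23+\tfrac2{15}(6-t-2d)^2+\tfrac8{15}d^2.
\end{align*}
If $t\le12/7$, then $d=t-1$ and $r=0$. Since $4/t=4-4d+4d^2/t$,
$$\frac4t-\mathcal E(t)=\left(\frac4t-\frac{26}{15}\right)(t-1)^2\ge0.$$
If $12/7\le t<6$, then $d=(6-t)/6$ and $\mathcal E(t)=\frac23+\frac2{27}(6-t)^2$, so
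$$\frac4t-\mathcal E(t)=\frac{2(6-t)(t-3)^2}{27t}\ge0.$$
Finally, if $t\ge6$, then
$$\mathcal E(t)=4P(|s|>t-1)=\frac8{1+e^{(t-1)/2}}<\frac4t.$$
Indeed, $1+e^{(t-1)/2}-2t$ is increasing on $[6,\infty)$, and it is positive at $t=6$ because $e^{5/2}>12$.
\end{proof}

\begin{lemma}[van Trees inequality, see \cite{gl}]\label{lem:vt}
Let $\zeta\sim N(0,I_p)$ and let $\mu_1,\ldots,\mu_n:\mathbb R^p\to\mathbb R$ be Lipschitz. Given $\zeta$, let $Y_j\sim N(\mu_j(\zeta),b)$ be independent. Then every estimator $T$ satisfies
$$E\|T-\zeta\|_2^2\ge\frac{p^2}{p+b^{-1}\sum_jE\|\nabla\mu_j(\zeta)\|_2^2}.$$
\end{lemma}

To check this form, let $U$ be the gradient in $\zeta$ of the log joint density. Integration by parts gives $E[(T-\zeta)^TU]=p$, the denominator equals $E\|U\|_2^2$, and the Cauchy-Schwarz inequality applies.

\section{Remaining Proofs}\label{app:proofs}

\begin{proof}[Proof of Assertion 2 of Theorem \ref{thm:multi}]
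We use $N(0,b)$ noise and the notation from the proof of Assertion 1. If the worst-case MSE is $R^*$, then \eqref{bayes} is an equality. So $n_0=n$, and Lemma \ref{lem:key} holds with equality in every coordinate. Hence $c_i=1$ for all $i$, and $t_i(x_j)=1$ whenever $x_{ji}\ne0$. Since $g_1(s,\xi)=s$, the equality case together with \eqref{reduced} and \eqref{units} also gives
$$\widehat\theta_i=\frac p{n\delta^2}\sum_jx_{ji}\Big(Y_j-\eta\sum_{k\ne i}x_{jk}s_k\Big)\qquad\text{almost surely.}$$
The vector $(s_1,\ldots,s_p,Y_1,\ldots,Y_n)$ has a positive density, and $\widehat\theta_i$ depends on the outputs only. So the coefficient of each $s_k$ vanishes, and $\widehat\theta$ equals the estimator $L$ in \eqref{LS} almost everywhere. The two have the same MSE under Gaussian noise.

It remains to identify the design. As the average MSE equals the worst-case MSE, the MSE at $f_\omega$ is $R^*$ for almost every $\omega$. Suppose some design point $z$ has two nonzero coordinates. With positive probability the numbers $z_i\xi_i$ take both signs, and then by \eqref{member},
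$$|f_\omega(z)-\eta\theta^Tz|=\eta\Big|\sum_iz_i\xi_i\Big|<\eta\sum_i|z_i|\le\frac a6\|z\|_q^3.$$
Fix such an $\omega$ at which the MSE is $R^*$. For small $\epsilon>0$, changing $f_\omega$ by $\pm\epsilon$ at the single point $z$ keeps it in $\mathcal A_q$ and preserves its gradient at the origin. The bias of $L$ changes by $\pm\epsilon v$, where $v$ is a positive multiple of $z$. The two new MSEs average to $R^*+\epsilon^2\|v\|_2^2>R^*$, a contradiction.

Every design point therefore lies on an axis, and $t_i(x_j)=1$ makes it one of the points $\pm\delta e_i$. Since $c_i=1$, each axis carries $n/p$ points. Finally, $\mathcal A_q$ contains all constant functions, so the MSE of $L$ is bounded only if $\sum_jx_j=0$. Each of the points $\pm\delta e_i$ is thus used $n/(2p)$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\emph{Lower bound for $q=2$.} Let $\psi_t(u)=u$ for $t\le1/4$. For $t>1/4$ let
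$$\psi_t(u)=u-t\,\sign(u)\min\{|u|/M_t,\,1\},\qquad M_t=\max\{t,5/4\}.$$
Then $|\psi_t(u)-u|\le t$. We claim that, for $Z\sim N(0,1)$,
\begin{equation}\label{gaussenergy}
t\,E\psi_t'(Z)^2\le4/15\qquad\text{for all }t\ge0.
\end{equation}
This is clear for $t\le1/4$. Put $\nu=P(|Z|>5/4)$, so that $0.211<\nu<0.212$. For $1/4<t\le5/4$ and $\tau=4t/5$, the left side of \eqref{gaussenergy} is
$$\frac54\left[\nu\tau+(1-\nu)\tau(1-\tau)^2\right]\le\frac54\left[\nu\tau+\frac{1-\nu}4(1-\tau)\right]\le\frac54\nu<\frac4{15}.$$
For $t\ge5/4$ it equals $tP(|Z|>t)$, which decreases on $[1,\infty)$ by Mills' inequality. This proves \eqref{gaussenergy}.

Let $\alpha=15^{1/3}$ and $\zeta\sim N(0,I_p)$. Define $f_\zeta(0)=0$ and
$$f_\zeta(z)=\alpha\eta\|z\|_2\,\psi_{t(z)}\!\left(\frac{\zeta^Tz}{\|z\|_2}\right),\qquad t(z)=\frac{\|z\|_2^2}{\alpha\delta^2}.$$
This function equals $\alpha\eta\zeta^Tz$ near the origin and differs from it by at most $\frac a6\|z\|_2^3$ everywhere. So it lies in $\mathcal A_2$. By \eqref{gaussenergy} and \eqref{units}, at every point $z$,
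$$\frac1bE\|\nabla_\zeta f_\zeta(z)\|_2^2=\frac{\alpha^3\eta^2\delta^2}{b}\,t(z)\,E\psi_{t(z)}'(Z)^2\le\frac{2p}n.$$
Lemma \ref{lem:vt} now bounds the risk below by $\alpha^2\eta^2p/3=15^{2/3}R^*/9>\frac23R^*$.

\emph{Lower bound for other $q$.} If $q\le2$, then $\mathcal A_2\subset\mathcal A_q$. If $q\ge2$, then $\|z\|_2\le p^{1/2-1/q}\|z\|_q$. So $\mathcal A_q$ contains the class $\mathcal A_2$ with $a$ replaced by $\tilde a=ap^{3/q-3/2}$. This replacement turns $R^*$ into $p^{2/q-1}R^*$.

\emph{Upper bound.} For $q\le2$ use CFD. For $q\ge2$, define $\tilde\delta$ and $\tilde\eta$ by \eqref{units} with $\tilde a$ in place of $a$. Let $h_1,\ldots,h_N\in\{-1,1\}^p$ be the rows formed by the first $p$ columns of a Hadamard matrix of order $N$. For each $k$, use the pair $\pm\tilde\delta h_k/\sqrt p$ exactly $n/(2N)$ times, and form \eqref{LS} with $\tilde\delta$. Then $\sum_jx_jx_j^T=(n\tilde\delta^2/p)I$ and $|\Delta_f(x_j)|\le\tilde\eta\tilde\delta$. For every unit vector $v$, \eqref{biasvar} and the Cauchy-Schwarz inequality give
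$$|v^T(EL-\nabla f(0))|\le\frac{p\tilde\eta}{n\tilde\delta}\sum_j|v^Tx_j|\le\sqrt p\,\tilde\eta.$$
The MSE is therefore at most $3p\tilde\eta^2=R_q^*$.
\end{proof}

\end{document}
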